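# Sharp bounds on the profit a cartel loses by keeping one regime against a common-deposit fringe

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cartel sells a nonrenewable resource against a continuum of capacity-constrained firms that pump from one deposit, and a renewable substitute caps the price. Wiszniewska-Matyszkiel and Wrona (2025) let the cartel choose among deterring the fringe, sharing the market and waiting. We determine how much more an unrestricted leader can earn in the worst case. For linear demand under their limit-pricing condition, the ratio of the two profits is below an explicit number $\rho(\kappa)<2$, where $\kappa$ is the cartel's margin at the fringe's cost divided by its margin at the cap. The bound is sharp for every $\kappa$ and tends to $2$ as $\kappa\to0$. We then allow the fringe firms to have different costs, and allow any continuous decreasing demand for which the cap maximizes a monopolist's current profit. One constant extraction rate, followed by limit pricing, earns at least a fraction $1/C(\delta)$ of the unrestricted profit, where $\delta$ is demand at the cartel's cost divided by demand at the cap. This constant is also sharp. It equals $2$ exactly when $\delta\le2$, and tends to $3$ as $\delta\to\infty$.

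**Keywords:** nonrenewable resources, cartel and fringe, Stackelberg leader, worst-case bounds

## 1 Introduction

A low-cost cartel can keep small rivals out by flooding the market, or it can let them produce and enjoy a higher price. When their deposit is exhaustible, letting them produce also removes them sooner.

Cartel-fringe models of exhaustible resources begin with Salant (1976). Gilbert (1978), Newbery (1981) and Groot et al. (2000) treated the cartel as a leader. Hoel (1978) and Andrade de Sá and Daubanes (2016) studied limit pricing against a substitute, and Benchekroun et al. (2020) combined a cartel, a fringe and a substitute in a calibrated model.

Wiszniewska-Matyszkiel and Wrona (2025), hereafter WW, replaced the representative fringe firm by a continuum of firms on a common deposit. Such firms behave myopically. WW optimize the cartel's profit within three classes of strategies, "Deter", "Share" and "Wait", and take the best of the three as the solution.

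A leader can also change its regime on the way, and this idea is not new. Wang and Zhao (2013) showed that a monopolist facing a capacity-constrained renewable rival may first hold it off and then let the price jump. Behar and Ritz (2017) compared squeezing and accommodating shale producers. To our knowledge, no worst-case bound on the gain from such changes has been given for a cartel-fringe game.

In this paper, we find that bound in two settings.

1. In the linear model of WW, under their condition $2b-k^c\le\alpha$, the best of their classes can be improved by any factor below an explicit $\rho(\kappa)$ for suitable parameters, and never by $\rho(\kappa)$ itself (Proposition 1). The restriction to three classes can thus cost almost half of the profit, but never half.
2. Suppose the fringe firms have arbitrary costs, and demand satisfies the limit-pricing assumption (A) below. Then constant extraction loses at most a factor $C(\delta)\in[2,3)$. No better factor holds even for all strategies that keep fringe output constant (Proposition 2).

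The reason for the gain is that the regimes are limited by different things. Flooding the market uses much stock and little time, while sharing it uses much time and little stock. A cartel that does one after the other can collect almost both profits. If demand expands enough at low prices, it can collect almost the whole profit of waiting as well.

Section 2 sets out the model, and Section 3 relates it to earlier work. Section 4 contains the results and an application to the calibration of WW. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Formulation of the model

The cartel has unit cost $k^c$ and stock $S_0^c>0$. A strategy is a measurable extraction path $q\ge0$ with $\int_0^\infty q\,dt\le S_0^c$. Fringe firm $i\in[0,1]$ has capacity $m_i$ and unit cost $k_i\in(k^c,b)$, both measurable in $i$, where $b$ is the price of the substitute. The total capacity is $M\in(0,\infty)$, the common stock is $S_0^f>0$, and aggregate fringe extraction is $Q$. The depletion times are $T^c$ and $T^f$, possibly infinite.

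The price is $p=P(q+Q)$. The function $P$ is continuous, equals $b$ on an interval $[0,L]$ with $L>0$, decreases strictly beyond $L$, and reaches $k^c$. We write $D$ for its inverse on $[L,\infty)$, so $D(b)=L$. With discount rate $r>0$, the cartel earns
$$J=\int_0^\infty e^{-rt}\,(p(t)-k^c)\,q(t)\,dt .$$

A single fringe firm affects neither the price nor the stock. As in WW (Proposition 1(a)), before $T^f$ it therefore extracts at capacity if $p>k_i$ and extracts nothing if $p<k_i$. Let $K(p)$ be the capacity of the firms with $k_i\le p$. The joint reaction $Q(q)$ solves
$$K(p-)\le Q\le K(p),\qquad p=P(q+Q).$$

A solution exists by Kakutani's theorem. It is unique and nonincreasing in $q$. Indeed, suppose $q\le q'$ and $Q<Q'$. Then either $p>p'$, which gives $Q\ge K(p-)\ge K(p')\ge Q'$, or $p=p'=b$, which gives $Q=Q'=M$. Both are contradictions. Note also that $Q(0)>0$.

We assume that limit pricing maximizes a monopolist's current profit:
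$$(P(X)-k^c)X\le(b-k^c)L\quad\text{for all }X\ge0. \tag{A}$$

**Definition 1.** A strategy is *single-regime* if $Q$ is a.e. constant on $[0,\min\{T^c,T^f\})$. It is *constant* if $q$ is constant on this interval and any remaining stock is then sold at rate $L$. We denote by $V_{\rm const}\le V_{\rm reg}\le V^*$ the suprema of $J$ over constant, single-regime and all strategies.

Thus $V^*$ is the leader's Stackelberg value.

In WW all fringe firms have the same cost $k^f$. Put $d=D(k^f)$. Then $Q(q)=\min\{M,(d-q)_+\}$. Capacity above $d$ is never used, so in this case we take $M\le d$. We also assume that undercutting $k^f$ does not raise current profit:
$$(P(X)-k^c)X\le(k^f-k^c)\,d\quad\text{for all }X\ge d. \tag{B}$$

**Definition 2.** Let costs be identical. A *Deter* strategy has $q\ge d$ until $T^c$. A *Share* strategy has $q\le d-M$ until $T^f$. A *Wait* strategy is a Share strategy with $q=0$ until $T^f$. We write $V_D$ and $V_S$ for the values of the first two classes, and $\bar V=\max\{V_D,V_S\}$.

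So $\bar V$ is the best profit in the three classes of WW, and $\bar V\le V_{\rm reg}$. The bounds depend on two parameters:
$$\kappa=\frac{k^f-k^c}{b-k^c}\in(0,1),\qquad \delta=\frac{D(k^c)}{D(b)}>1 .$$

## 3 Discussion of the assumptions and of earlier results

WW use $P(X)=\min\{\alpha-\beta X,b\}$, and from their Proposition 3 onward they assume $2b-k^c\le\alpha$. Under this condition $(P(X)-k^c)X$ decreases on $[L,\infty)$, so (A) and (B) hold. For linear demand the condition is equivalent to $\delta\le2$.

WW treat the fringe reaction as empty when $d-M<q<d$. At the price $k^f$ the firms are indifferent, so $Q=d-q$ is an equilibrium, and we admit it. This can only increase $V^*$. The improving strategies in Proposition 1 and Section 4.4 do not use these outputs.

WW also make two opposite assumptions on capacity. Their Section 2 takes $\alpha-\beta M<b$, while their Section 4.4.3 and their computations take $\alpha-\beta M>b$. Our upper bounds need neither, and we give examples under each. These examples satisfy the condition of their Proposition 5, under which a sharing cartel outlasts the fringe:
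$$\frac{S_0^f}{M}<\frac{\beta S_0^c}{\alpha-\beta M-k^f}. \tag{1}$$

Comparisons of fixed and optimal prices are common in revenue management (Gallego and van Ryzin, 1994; Ma et al., 2021; Besbes et al., 2022). Jin and Li (2026) obtain a sharp factor $2$ for a single posted price in large markets with limited stock. Those models have no rival whose exhaustion date depends on the seller's price. Here that date is what allows the constant to exceed $2$. The demand curve in Appendix A.3 adapts the equal-revenue construction of auction theory (see Hartline and Roughgarden, 2009).

## 4 Analysis

### 4.1 Normalization

Changing the units of time, money and quantity, and measuring prices from $k^c$, does not affect ratios of profits. Unless stated otherwise, we take
$$r=1,\qquad k^c=0,\qquad b=1,\qquad L=1,$$
and write $S$ and $F$ for the stocks of the cartel and of the fringe. Then $k^f=\kappa$ and $P(\delta)=0$.

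**Remark 1.** If $0\le\varphi\le c$ and $\int_0^\infty\varphi\,dt\le x$, then
$$\int_0^\infty e^{-t}\varphi(t)\,dt\le c\,(1-e^{-x/c}), \tag{2}$$
because it is best to place the mass as early as possible. By (A), the cartel's profit rate never exceeds $\min\{q,1\}$. Hence a stock $x$ left at time $T^f$ earns at most $e^{-T^f}(1-e^{-x})$, and limit pricing attains this. Similarly, (B) and (2) give $V_D=\kappa d(1-e^{-S/d})$.

### 4.2 Identical costs: the gain over Deter, Share and Wait

For $\kappa\in(0,1)$, let $\sigma>0$ be the unique solution of $1-e^{-\sigma}=\kappa\sigma$. Put
$$g(\kappa)=1-\kappa+\kappa\ln\kappa,\qquad \rho(\kappa)=1+\frac{g(\kappa)}{1-e^{-\sigma}} .$$
Since $\kappa$ is the average of $e^{-t}$ over $[0,\sigma]$, we have $e^{-\sigma}<\kappa$. Hence $0<g(\kappa)<1-\kappa<1-e^{-\sigma}$. It follows that $1<\rho<2$, and that $\rho(\kappa)\to2$ as $\kappa\to0$.

| $\kappa$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 |
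|---|---|---|---|---|---|
| $\rho(\kappa)$ | 1.944 | 1.670 | 1.412 | 1.193 | 1.075 |

**Proposition 1.** *Let the fringe firms have identical costs.*

*(a) If (A) and (B) hold, then $V^*<\rho(\kappa)\,\bar V$.*

*(b) For every $\kappa\in(0,1)$ there is a sequence of linear markets with this $\kappa$, satisfying $2b-k^c\le\alpha$, $\alpha-\beta M>b$ and (1), along which $V^*/\bar V$ and $V^*/V_{\rm reg}$ tend to $\rho(\kappa)$.*

*(c) There is a sequence of linear markets satisfying $2b-k^c\le\alpha$, $\alpha-\beta M<b$ and (1), along which both ratios tend to $2$.*

*Proof.* For (a), see Appendix A.1. In (b) and (c) we keep $r=1$, $k^c=0$ and $b=1$, but do not normalize $L$. By (a) and $\bar V\le V_{\rm reg}$, it suffices to bound $V^*/V_{\rm reg}$ from below.

(b) For large $n$, take
$$\beta=n,\quad \alpha=n^2+1,\quad M=n-1,\quad S=\sigma,\quad F=M\tau,\quad \tau=\frac{\sigma}{1+1/n}.$$
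Then $L=n$ and $d-M=1+(1-\kappa)/n$, and the three stated conditions hold.

Consider a single-regime strategy. If its constant value of $Q$ is below $M$, the cartel sells at a price of at most $\kappa$ before $T^f$. Sales after $T^f\ge\tau$ have discounted margin at most $e^{-\tau}$, which is below $\kappa$ for large $n$. Thus $J\le\kappa\sigma$.

If instead $Q=M$, cumulative sales at time $t$ are at most $\min\{(1+1/n)t,\sigma\}$. So $J\le(1+1/n)(1-e^{-\tau})\le(1+1/n)\kappa\sigma$. In both cases the bound $(1+1/n)\kappa\sigma$ applies.

Now let the cartel extract at rate $d$ until its stock falls to $\ln(1/\kappa)<\sigma$. This takes time at most $\sigma/n$. Let it then extract at rate $1$, which yields the price $1$. It earns at least
$$e^{-\sigma/n}\bigl[\kappa(\sigma+\ln\kappa)+1-\kappa\bigr]=e^{-\sigma/n}\,\kappa\sigma\,\rho(\kappa).$$
Letting $n\to\infty$ proves (b).

(c) Take
$$\beta=1,\quad\alpha=n^2+1,\quad M=n^2+\tfrac12,\quad \kappa=\tfrac1{16n},\quad S=n,\quad F=nM .$$
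The stated conditions again hold. Before $T^f$, a single-regime strategy either sells at prices at most $\kappa$, or has profit rate $q(\frac12-q)\le\frac1{16}$. Either way it earns at most $\frac1{16}$ in that period. Since $T^f\ge n$, we get $V_{\rm reg}\le\frac1{16}+ne^{-n}$.

Selling $n-\sqrt n$ units at rate $d$, and the rest at rate $\frac14$, earns at least
$$\tfrac1{16}\,e^{-1/n}\bigl[(1-n^{-1/2})+(1-e^{-4\sqrt n})\bigr],$$
which tends to $\frac18$. ∎

### 4.3 Arbitrary costs: the gain over one constant rate

When costs differ, the cartel can deter some firms and admit the others. Single-regime strategies, which make this choice once, then play the role of the three classes. For $\gamma>0$, $S>0$ and $0\le y\le S$, put
$$G_\gamma(y,S)=\frac{1-e^{-y/\gamma}}{e^{S/\gamma}-1}-\frac{e^y-1}{e^S-1},\qquad C(\delta)=2+\sup_{y,S}G_{\delta-1}(y,S).$$

**Proposition 2.** *Let the costs $k_i\in(k^c,b)$ be arbitrary.*

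*(a) If (A) holds, then $V^*\le C(\delta)\,V_{\rm const}$.*

*(b) For every $\delta>1$ there is a sequence of markets with this $\delta$, satisfying (A), along which $V^*/V_{\rm const}$ and $V^*/V_{\rm reg}$ tend to $C(\delta)$.*

*(c) We have $C(\delta)=2$ for $\delta\le2$, and $2<C(\delta)<3$ for $\delta>2$. Moreover, $C(\delta)\to3$ as $\delta\to\infty$.*

*Proof.* See Appendices A.2–A.4. ∎

The markets in (b) have nonlinear demand. For linear demand, we combine (a) and (c) with Proposition 1(c).

**Corollary 1.** *With linear demand and $2b-k^c\le\alpha$, we have $V_{\rm const}\ge V^*/2$ for every distribution of fringe costs in $(k^c,b)$. The constant $1/2$ cannot be increased, even for identical costs.*

### 4.4 The benchmark calibration

WW take $\alpha=225.5$, $\beta=4.3$, $b=102.5$, $k^c=18$, $k^f=62.5$, $r=0.028$, $S_0^c=1212$ and $S_0^f=619.5$. Their table omits $M$. We use $M=28$, which reproduces their Wait profit of about 32,300 and their horizon of 64.5 years.

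In the original units, $V_D\approx35{,}634$. Under Share the fringe is exhausted at $\tau=22.125$. Attaching a multiplier $\lambda>0$ to the cartel's stock and maximizing pointwise gives
$$V_S\le\lambda S_0^c+\frac1{4\beta}\int_0^\tau e^{-rt}(87.1-\lambda e^{rt})^2dt+L\int_\tau^\infty(84.5\,e^{-rt}-\lambda)_+\,dt .$$
At $\lambda=16.3$ the three terms are approximately 19,755.6, 4,095.1 and 12,722.8. Hence $\bar V<36{,}580$.

WW report about 53,500 for Share, which exceeds this bound. In their integral $I_1^c$, the term $M^f\beta$ enters the margin with a plus sign, where the demand function gives a minus. All our comparisons use the true payoffs.

Now let the cartel deter for nine years, extract at rate $6.7$ until the fringe is exhausted, and then limit price. It earns approximately
$$13{,}419.9+e^{-0.252}\,(6{,}441.0+23{,}557.6)>36{,}730 .$$
So none of the three classes contains a Stackelberg strategy at this calibration. The gain exhibited here is small, about 0.4%.

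Here $\kappa=44.5/84.5$ and $\rho(\kappa)\approx1.177$. With these values of $k^c$, $k^f$ and $b$, Proposition 1 shows that the supremum of the gain is about 17.7%. It is taken over all stocks, capacities, discount rates and demand curves satisfying (A) and (B).

## 5 Conclusions and further research

Under the limit-pricing condition, the three classes of WW always secure more than half of the leader's value, and their exact worst-case share is $1/\rho(\kappa)$. Under (A), one constant rate secures the share $1/C(\delta)$ whatever the fringe's costs. This share is one half precisely in the range $\delta\le2$ to which the linear model of WW belongs.

The extremal markets are far from the oil calibration. It would be useful to know the sharp constant for linear demand when both $\kappa$ and $\delta$ are fixed. Our proofs also use the fact that the fringe has a single deposit, and we leave the case of several deposits open.

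## Appendix A Proofs

### A.1 Proof of Proposition 1(a)

Put $\tau=F/M$ and $R_1(q)=qP(q+M)$ for $0\le q\le d-M$. Then $0\le R_1(q)\le\min\{q,1\}$. For $z>0$, define
$$h_t(z)=\begin{cases}\max_{0\le q\le d-M}\,[R_1(q)-zq],&t<\tau,\\[1mm] \max_{q\ge0}\,[qP(q)-zq]=(1-z)_+,&t\ge\tau.\end{cases}$$
In both cases $0\le h_t(z)\le(1-z)_+$. For $\lambda\in(0,1]$ and $x\ge0$, let
$$W(\lambda)=\int_0^\infty e^{-t}h_t(\lambda e^t)\,dt,\qquad \Phi(x)=\inf_{0<\lambda\le1}\,[\lambda x+W(\lambda)].$$

Since $0<\bar V<S$, there is a unique $m>0$ with $m(1-e^{-S/m})=\bar V$. Put $U(x)=m(1-e^{-x/m})$, the profit from selling a stock $x$ at the price cap at rate $m$. Differentiation gives
$$U(x)=\min_{0<\lambda\le1}\,[\lambda x+mg(\lambda)],\quad\text{attained at }\lambda=e^{-x/m}. \tag{3}$$

The first lemma shows that $U$ dominates sharing at all stocks up to $S$. The second bounds every strategy by deterrence followed by $U$. The third bounds that combination.

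**Lemma 1.** *For $0\le x\le S$ we have $\Phi(x)\le U(x)$.*

*Proof. Step 1: $W/g$ is nonincreasing on $(0,1)$.* We use a quantile coupling, as in the monotonicity theorem of Efron (1965). For $t\ge0$ and $s>0$, let
$$H(t,s)=\frac{h_t(e^{-s})}{1-e^{-s}},\qquad N(s)=e^s-1-s .$$
The function $H$ is nondecreasing in $t$, since it is at most $1$ for $t<\tau$ and equals $1$ afterwards. It is nondecreasing in $s$, since
$$\frac{R_1(q)-zq}{1-z}=q-\frac{q-R_1(q)}{1-z}$$
is nonincreasing in $z\in(0,1)$.

For $\lambda=e^{-T}$ we have
$$g(\lambda)=\lambda N(T),\qquad W(\lambda)=\lambda\int_0^TH(T-s,s)\,N'(s)\,ds .$$
For $\zeta\in(0,1)$, define $s_\zeta\in(0,T)$ by $N(s_\zeta)=\zeta N(T)$. Then
$$\frac{W(\lambda)}{g(\lambda)}=\int_0^1H(T-s_\zeta,s_\zeta)\,d\zeta .$$
The function $N$ is log-concave, because $NN''-(N')^2=e^s(1-s)-1\le0$. Therefore
$$0<\frac{\partial s_\zeta}{\partial T}=\frac{(N'/N)(T)}{(N'/N)(s_\zeta)}\le1 .$$
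Both arguments of $H$ are thus nondecreasing in $T$, which proves the claim.

*Step 2: a multiplier for the stock $S$.* Let $q^*(z)$ be the largest maximizer of $R_1(q)-zq$. It is bounded, nonincreasing, and zero for $z>1$.

Consider the path that extracts $q^*(\lambda e^t)$ for $t<\tau$, extracts $1$ for $\tau\le t<\ln(1/\lambda)$, and extracts nothing at other times. It attains $h_t(\lambda e^t)$ at every $t$, and uses the stock
$$\int_\lambda^{\lambda e^\tau}\frac{q^*(z)}z\,dz+\bigl(\ln(1/\lambda)-\tau\bigr)_+ .$$
This expression is continuous in $\lambda$, vanishes at $\lambda=1$, and tends to infinity as $\lambda\to0$. So it equals $S$ at some $\lambda_0\in(0,1)$. The corresponding path is a Share strategy, and (3) gives
$$\lambda_0S+W(\lambda_0)\le V_S\le U(S)\le\lambda_0S+mg(\lambda_0).$$
By Step 1, $W\le mg$ on $[\lambda_0,1]$.

*Step 3.* If $e^{-x/m}\ge\lambda_0$, take $\lambda=e^{-x/m}$ in the definition of $\Phi$ and use (3). Otherwise $U'<\lambda_0$ on $[x,S]$, and so
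$$U(x)\ge U(S)-\lambda_0(S-x)\ge\lambda_0x+W(\lambda_0)\ge\Phi(x).\qquad∎$$

**Lemma 2.** *For every strategy there is $\theta\in[0,S/d]$ such that*
$$J\le V(\theta):=\kappa d\,(1-e^{-\theta})+e^{-\theta}\,U(S-d\theta).$$

*Proof.* Before $T^f$, lowering an output above $d$ to $d$ leaves $Q=0$ and, by (B), does not lower profit. So assume $q\le d$ before $T^f$. Let $\pi(t)$ be the profit rate.

Suppose first that $R_1(q^\circ)>\kappa d$ for some $q^\circ\in[0,d-M]$. We have $\tau\le T^f$. On $[0,\tau)$, replace every output above $d-M$ by $q^\circ$. From time $\tau$ on, replace $q$ by $\min\{q,1\}$. The result is a Share strategy that uses no more stock and has at least the same profit rate at all times. Thus $J\le V_S\le V(0)$.

Now suppose that $R_1\le\kappa d$. Before $T^f$, put
$$w=Q/M,\qquad \tilde q=\min\{q,d-M\},\qquad \tilde\pi=R_1(\tilde q).$$
From $T^f$ on, put $w=1$, $\tilde q=q$ and $\tilde\pi=\pi$. The formula for $Q(q)$ gives
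$$q=(1-w)d+w\tilde q,\qquad \pi=(1-w)\kappa d+w\tilde\pi .$$
Let $s(t)=\int_0^tw$ and $\theta=\int_0^\infty(1-w)$. Then $d\theta+\int_0^\infty w\tilde q\le S$. In particular, $\theta\le S/d$ and $s(t)\to\infty$. Moreover, $s(t)<\tau$ exactly when $t<T^f$.

We have $t-s(t)\le\theta$, with equality from $T^f$ on. Before $T^f$ we also have $\kappa d-\tilde\pi\ge0$. Hence
$$\kappa d-J=\int_0^\infty e^{-t}w\,(\kappa d-\tilde\pi)\,dt\ \ge\ e^{-\theta}\int_0^\infty e^{-s(t)}w\,(\kappa d-\tilde\pi)\,dt .$$
By the definition of $h$,
$$e^{-s}\tilde\pi\le\lambda\tilde q+e^{-s}h_s(\lambda e^s),\qquad s=s(t).$$
Substituting $ds=w\,dt$, we see that the last integral is at least $\kappa d-\lambda(S-d\theta)-W(\lambda)$ for every $\lambda\in(0,1]$. Therefore
$$J\le\kappa d(1-e^{-\theta})+e^{-\theta}\Phi(S-d\theta),$$
and Lemma 1 completes the proof. ∎

**Lemma 3.** *For every $\theta\in[0,S/d]$ we have $V(\theta)<\rho(\kappa)\bar V$.*

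*Proof.* Write $V=V(\theta)$ and $v_0=U(S-d\theta)\le\bar V$. We may assume $V>\bar V$. Since $V$ is a convex combination of $\kappa d$ and $v_0$ with positive weight on $v_0$, we get $v_0\le\bar V<V<\kappa d$.

We express stocks as integrals over profit. Put
$$\ell_D(v)=\kappa-v/d,\qquad \ell_S(v)=1-v/m .$$
Both functions are positive on $[0,\bar V]$. Direct integration, together with $V_D\le\bar V$, gives
$$S=\int_0^{v_0}\frac{dv}{\ell_S}+\int_{v_0}^{V}\frac{dv}{\ell_D},\qquad S=\int_0^{\bar V}\frac{dv}{\ell_S},\qquad S\le\int_0^{\bar V}\frac{dv}{\ell_D}.$$
Let $\Delta=1/\ell_D-1/\ell_S$ and $I=\int_{\bar V}^Vdv/\ell_D$. Comparing the first relation with each of the other two yields
$$I=-\int_{v_0}^{\bar V}\Delta\,dv,\qquad I\le\int_0^{v_0}\Delta\,dv .$$
Also $I>(V-\bar V)/\ell_D(\bar V)$, because $\ell_D$ decreases. With $c=\ell_D(\bar V)/\bar V$, we obtain
$$\frac{V-\bar V}{\bar V}<\min\Bigl\{\int_0^{\bar V}c\,\Delta_+\,dv,\ \int_0^{\bar V}c\,\Delta_-\,dv\Bigr\}, \tag{4}$$
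where $\Delta_\pm$ are the positive and negative parts of $\Delta$.

Substitute $u=cv/\ell_D(v)$. It increases from $0$ to $1$, and $du=c\kappa\,\ell_D^{-2}\,dv$. With $a=(\kappa/m-1/d)/c$, we have $\kappa\ell_S/\ell_D=1-au$. Taking $v=\bar V$ shows that $a<1$. Consequently,
$$c\,\Delta\,dv=\frac{\ell_D}{\kappa}\,\chi_a(u)\,du,\qquad \chi_a(u)=1-\frac{\kappa}{1-au}.$$
Since $0<\ell_D/\kappa\le1$, the right side of (4) is at most
$$\min\Bigl\{\int_0^1(\chi_a)_+\,du,\ \int_0^1(\chi_a)_-\,du\Bigr\}.$$

The first of these integrals is nonincreasing in $a$, and the second is nondecreasing. They coincide at $a^*=1-e^{-\sigma}$, because $\int_0^1\chi_{a^*}\,du=1-\kappa\sigma/a^*=0$. So the minimum is at most
$$\int_0^1(\chi_{a^*})_+\,du=\frac1{a^*}\int_\kappa^1\Bigl(1-\frac\kappa z\Bigr)dz=\frac{g(\kappa)}{a^*}=\rho(\kappa)-1.\qquad∎$$

The function $V(\theta)$ is continuous on $[0,S/d]$. Lemmas 2 and 3 therefore give $V^*\le\max_\theta V(\theta)<\rho(\kappa)\bar V$. ∎

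### A.2 Proof of Proposition 2(a)

Write $V_1=V_{\rm const}$, $\gamma=\delta-1$ and $R(q)=qP(q+Q(q))$. Define $f(0)=1$ and $f(q)=1/(1-e^{-S/q})$ for $q>0$. Then
$$f'(q)=\frac1S\Bigl(\frac{x}{\sinh x}\Bigr)^2,\qquad x=\frac S{2q}.$$
So $f$ is convex, and $0\le f'\le1/S$.

*Step 1: for all $q\ge0$,*
$$R(q)\le V_1f(q). \tag{5}$$
We may assume $R(q)>0$. Consider the constant strategy with rate $q$. If it leaves a stock $x$ at $T^f$, this stock earns $1-e^{-x}$ in time-$T^f$ value. By (2) and $R(q)\le\min\{q,1\}$, this is at least $R(q)(1-e^{-x/q})$. So, whichever deposit runs out first, the strategy earns at least $R(q)(1-e^{-S/q})$.

*Step 2: with $\bar Q=\max\{1,Q(0)\}$ and $\tau=F/\bar Q$,*
$$V_1\ge e^{-\tau}(1-e^{-S}). \tag{6}$$
If $Q(0)\ge1$, the constant strategy with rate $0$ earns exactly this amount.

If $Q(0)<1$, the price at $q=0$ is $1$. Hence $M=Q(0)<1$ and $\tau=F$. Under the constant strategy with rate $1-M$, the price and total sales both equal $1$ until $T^c$. The fringe sells at most $F$, so the cartel has sold $\xi$ units by time $\xi+F$, for each $\xi\le S$. Its profit is at least $\int_0^Se^{-\xi-F}d\xi$, which gives (6).

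*Step 3: an arbitrary strategy.* Put $T=T^f$. An output above $\delta$ gives $Q=0$ and a negative price, so we may lower it to $\delta$. If $Q>0$, the price is positive. Thus we may assume $q+Q\le\delta$ on $[0,T)$.

On this interval, split the output as $q=u+w$, where $u=\min\{q,\gamma\}$ and $w=(q-\gamma)_+\in[0,1]$. Let $y=\int_0^Tu$ and $E=\int_0^Tw$, so that $y+E\le S$.

The excess $w$ delays the exhaustion of the fringe. If $w>0$, then $Q\le\delta-q=1-w$. If $w=0$, then $Q\le Q(0)\le\bar Q$. In both cases $Q/\bar Q\le1-w$. So if $T<\infty$, then
$$\tau=\int_0^T\frac{Q}{\bar Q}\,dt\le T-E .$$
By Remark 1 and (6), the profit earned after $T$ is at most
$$e^{-\tau-E}\bigl(1-e^{-(S-y-E)}\bigr)\le V_1\,\frac{e^{-E}-e^{y-S}}{1-e^{-S}}. \tag{7}$$
The right side is nonnegative, so it is also a valid bound when $T=\infty$.

The properties of $f$ give
$$f(q)\le f(u)+\frac wS\le1+\frac{u/\gamma}{e^{S/\gamma}-1}+\frac wS .$$
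By (5) and (2), the profit earned before $T$ is at most
$$V_1\Bigl[1+\frac{1-e^{-y/\gamma}}{e^{S/\gamma}-1}+\frac{1-e^{-E}}S\Bigr]. \tag{8}$$
Add (7) and (8), and use $1/S\le1/(1-e^{-S})$. The terms with $e^{-E}$ cancel, leaving
$$\frac J{V_1}\le1+\frac{1-e^{-y/\gamma}}{e^{S/\gamma}-1}+\frac{1-e^{y-S}}{1-e^{-S}}=2+G_\gamma(y,S).\qquad∎$$

### A.3 Proof of Proposition 2(b)

Put $\gamma=\delta-1$. Fix $S>0$, $y\in[0,S)$ and $u_1\in(0,\gamma)$, and let $f$ be as in Appendix A.2. For large $\tau$, put
$$F=\tau,\qquad v=e^{-\tau}(1-e^{-S}),\qquad \eta=v/\tau .$$
All limits below are taken as $\tau\to\infty$.

*The market.* Let $P(X)=1$ for $X\le1$ and $P(X)=\delta-X$ for $X>\delta$. In between, let
$$P(1+u)=\min\Bigl\{\frac{1-u/\gamma}{1+u},\ \frac{v f(u)}u,\ \frac{v\,\tau^{1/4}}{\sqrt u}\Bigr\},\qquad 0<u\le\gamma .$$
All three expressions are continuous and strictly decreasing. Their minimum tends to $1$ as $u\to0$ and vanishes at $u=\gamma$. The first expression guarantees (A). So $P$ is admissible, with $L=1$ and $D(0)=\delta$.

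The fringe has capacity $1-\eta$ at cost $\eta$, and further capacity $\eta$ with costs spread uniformly over $(\eta,1)$. Since $Q\le1$, every strategy has $T^f\ge\tau$. So every strategy earns at most $v$ after $T^f$.

*Single-regime strategies earn at most $(1+o(1))v$.* Let $Q$ be the constant fringe output.

- If $Q\le1-\eta$, the cartel sells at prices at most $\eta$ before $T^f$. Thus $J\le\eta S+v$.
- If $Q=1$, the price is $1$, which forces $q=0$ before $T^f$. Thus $J\le v$.
- If $1-\eta<Q<1$, then $Q$ determines the price $p=P(1+u)$, with $0<u<\gamma$. The cartel's output is constant and lies in $[u,u+\eta]$.

The last case splits in two. If $u\tau\ge S$, the cartel is exhausted by time $\tau$. The second expression in $P$ then gives
$$J\le(pu+\eta)(1-e^{-S/u})\le v+\eta .$$
If $u\tau<S$, the third expression gives
$$J\le pu+\eta+v\le v\sqrt S\,\tau^{-1/4}+\eta+v .$$

*A strategy with four stages.* Put $\theta=y/u_1$ and $u_2=\tau^{-1/2}$.

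1. For a time $\theta$, the cartel keeps total sales at $1+u_1$. For large $\tau$ the price is $vf(u_1)/u_1>\eta$. The cartel's output lies in $[u_1,u_1+\eta]$, so its profit rate is at least $vf(u_1)$.
2. For a time $\tau^{1/4}$, it keeps total sales at $1+u_2$. For large $\tau$ the price is $v\tau^{1/2}>\eta$. Its output lies in $[u_2,u_2+\eta]$, so its profit rate is at least $v$.
3. It extracts nothing until $T^f$.
4. It sells the remaining stock at rate $1$.

The first two stages end before time $\tau$ and use the stock $y+o(1)$. Since $Q\ge1-\eta$ before $T^f$, and $\tau\eta=v\to0$, we have $T^f=\tau+o(1)$. Therefore
$$\liminf\frac Jv\ \ge\ f(u_1)(1-e^{-\theta})+e^{-\theta}+\frac{1-e^{y-S}}{1-e^{-S}}=2+G_{u_1}(y,S).$$

Now let $u_1\uparrow\gamma$ and take the supremum over $(y,S)$. This gives markets in which $V^*/V_{\rm reg}$ is at least $C(\delta)-\varepsilon$, for any $\varepsilon>0$. Part (a) and $V_{\rm const}\le V_{\rm reg}$ complete the proof. ∎

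### A.4 Proof of Proposition 2(c)

The function $\gamma\mapsto\gamma(e^{S/\gamma}-1)$ is strictly decreasing. So for $\gamma\le1$,
$$\frac{1-e^{-y/\gamma}}{e^{S/\gamma}-1}\le\frac{y}{\gamma(e^{S/\gamma}-1)}\le\frac{y}{e^S-1}\le\frac{e^y-1}{e^S-1}.$$
Since $G_\gamma(0,S)=0$, we get $C(\delta)=2$ for $\delta\le2$. For $\gamma>1$,
$$\partial_yG_\gamma(0,S)=\frac1{\gamma(e^{S/\gamma}-1)}-\frac1{e^S-1}>0,$$
and hence $C(\delta)>2$.

The first term of $G_\gamma$ is at most $\min\{e^{-S/\gamma},y/S\}$, and the subtracted term is at least $(y/S)e^{-S}$. Hence $G_\gamma\le\min\{e^{-S/\gamma},1-e^{-S}\}$. For fixed $\gamma$ this is bounded away from $1$, so $C(\delta)<3$.

Finally, as $\gamma\to\infty$, the value $G_\gamma(y,S)$ tends to $y/S-(e^y-1)/(e^S-1)$. With $y=S-\sqrt S$, this limit tends to $1$ as $S\to\infty$. ∎
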